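# Worst-Case Sublinear Approximate Maximum Inner Product Search beyond Logarithmic Dimension, for Unsigned or Bounded-Skew Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ vectors in $\mathbb R^d$, $c$-Approximate Maximum Inner Product ($c$-AMIP) search asks for a vector whose inner product with a query is at least $c$ times the largest one. The guarantees of hashing schemes such as H2-ALSH depend on the angles between the query and the data, and they weaken as $d$ grows.

We present a deterministic scheme based on Grid Interpolation of Power Sums (GIPS). Fix $0<c<1$, $0<\gamma\le 1/2$ and $\kappa\ge1$. There is a constant $a>0$ such that the following holds for large $n$ and $16\log n\le d\le n^{a/(\log\log n)^2}$. GIPS indexes any $n$ real vectors in $O(n^{1+\gamma})$ time and space, and it returns a $c$-AMIP object whenever one exists. If the largest absolute inner product of the query is at most $\kappa$ times its largest inner product, the query time is

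$$O\big(n^{1-a/(\log C\,\log\log C)}\big),\qquad C=d/\log n .$$

For unsigned search, the same bound holds for every query. The saving in the exponent is within a factor $O(\log\log C)$ of that of Chen's offline algorithm, which receives all queries together. The results are asymptotic and the constants are very large.

**KEYWORDS:** Maximum Inner Product Search, Polynomial Method, Worst-Case Data Structures

## 1 INTRODUCTION

Maximum Inner Product (MIP) search is the retrieval step of many recommendation and classification systems. For a database $D\subset\mathbb R^d$ of $n$ objects and a query $q$, write

$$\varphi=\max_{o\in D}\langle o,q\rangle,\qquad \mu=\max_{o\in D}|\langle o,q\rangle| .$$

A $c$-AMIP object is an object $o$ with $\langle o,q\rangle\ge c\varphi$.

The usual approach transforms data and queries so that Locality-Sensitive Hashing (LSH) applies [13, 14, 18]. H2-ALSH, by Huang, Ma, Feng, Fang and Tung [10], combines such a transformation with a partition by norm. Its main theorem states that a $c$-AMIP object is returned with probability at least $1/2-1/e$. The stated costs are $O(nd+n\log n)$ space and $O(n\log n)$ query time.

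This line of work has two limitations. First, the analysis in [10] bounds the ratio in expectation and models the angles between the objects and the query as uniform on $[0,\pi/2]$. It does not cover arbitrary inputs.

Second, hashing gains little when the best object is almost orthogonal to the query. If its angle is $\beta^*$, the query exponent at polynomial space is $1-O(\cos\beta^*)$, even for optimal data-dependent hashing [3]. For random directions, $\cos\beta^*$ is of order $\sqrt{(\log n)/d}$, so the saving disappears near $d=\log^3 n$. A sketch of Ahle et al. [1] works for all angles in the unsigned problem, but it saves only a factor of about $c^{-2}$.

Much more is possible *offline*. For nonnegative vectors and $1/C\le c\le1/2$, Chen [7] processes $n$ queries together in time $n^{2-\Omega(\log(1/c)/\log C)}\log^{O(1)}n$, where $C=d/\log n$. He evaluates power sums of inner products by fast matrix multiplication, which needs the whole batch of queries.

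We show how to evaluate these power sums for a single query. Our tool is an asymmetric transformation that recovers a batch of linear forms from about one table lookup per form. Each lookup is addressed by a short digest of the query. The individual lookups contain errors, but all errors lie in one small space of polynomials, and interpolation removes them.

In summary, put $\Lambda=\log C\,\log\log C$. With $O(n^{1+\gamma})$ pre-processing, and for $16\log n\le d\le n^{a/(\log\log n)^2}$, we obtain the following deterministic guarantees (Corollary 4.4).

- **Signed search.** For fixed $c$ and $\kappa$, the answer is a $c$-AMIP object whenever one exists. The query time is $O(n^{1-a/\Lambda})$ if $\mu\le\kappa\varphi$, and $O(nd)$ otherwise.
- **Additive error.** For fixed $\varepsilon$, every query is answered within $\varepsilon\mu$ of $\varphi$ in time $O(n^{1-a/\Lambda})$.
- **Unsigned search.** For $c\ge 1/C$ bounded away from $1$, every query is answered in time $O(n^{1-a\log(1/c)/\Lambda})$.

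The condition $\mu\le\kappa\varphi$ holds with $\kappa=1$ if all angles lie in $[0,\pi/2]$, as in the model of [10]. To our knowledge, no published polynomial-size index for arbitrary real vectors achieves $o(n)$ worst-case query time at a constant ratio once $d\gg\log^3n$, even for unsigned search. The price is an index larger than that of H2-ALSH.

Section 2 collects the preliminaries. Section 3 describes GIPS and Section 4 analyzes it. Section 5 discusses related work, and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 Problem Definition

*Definition 2.1 ($c$-AMIP search).* Pre-process $D$ so that, given $q$, one can find $o\in D$ with $\langle o,q\rangle\ge c\varphi$. Such an object exists exactly when $\varphi\ge0$. The query has *skew at most $\kappa$* if $\mu\le\kappa\varphi$.

*Definition 2.2 (Unsigned $c$-AMIP search).* Pre-process $D$ so that, given $q$, one can find $o\in D$ with $|\langle o,q\rangle|\ge c\mu$.

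Logarithms are binary and $[m]=\{1,\dots,m\}$. We use a RAM with words of $\Theta(\log n)$ bits. Unit-cost real arithmetic and comparisons serve only to round the input and to compute and compare inner products. Long integers occupy several words and are charged accordingly. Dimensions below $16\log n$ can be padded with zeros.

For integers $p,p'\ge0$ we have

$$\binom{p+p'}{p}\le \exp\big(2\sqrt{pp'}\big). \tag{1}$$

For positive $p,p'$, this follows from $\binom{p+p'}p\le(1+p'/p)^p(1+p/p')^{p'}$ and $\ln(1+t)\le\sqrt t$.

### 2.2 From MIP Search to Polynomial Evaluation

We first pass to integers. The rounding error must be small relative to $\mu$, whatever the norms are.

**Lemma 2.3.** *Let $n\ge3$ and $d\le\sqrt n$. In $O(nd(d+\log n))$ time one can assign an integer vector $\hat o$ to each $o\in D$. Any query $q$ can then be mapped in $O(d^2+d\log n)$ time to an integer vector $\hat q$ and a real $\lambda\ge0$. The entries of $\hat o$ and $\hat q$ have absolute value at most $n^3$, and*

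$$|\lambda\langle\hat o,\hat q\rangle-\langle o,q\rangle|\le\mu/n\quad\text{for all }o\in D. \tag{2}$$

*Proof.* Apply Gram–Schmidt to the columns of the $n\times d$ data matrix, and write the matrix as $YH$. The columns of $Y$ are orthogonal, and we scale each nonzero one to have largest absolute entry $1$. For each zero column, the corresponding row of $H$ is set to zero.

Put $y=Hq$ and $\xi=\|y\|_\infty$. Nonzero columns of $Y$ have length at least $1$, so $\xi\le\|Yy\|_2\le\sqrt n\,\mu$.

Let $\hat o$ be $n^3$ times the row of $Y$ belonging to $o$, rounded down. Let $\hat q=\lfloor n^3y/\xi\rfloor$ and $\lambda=\xi/n^6$, with $\hat q=0$ if $\xi=0$. Floors are found by binary search. The error in (2) is at most $\lambda d(2n^3+1)\le3d\xi/n^3\le\mu/n$. □

Following [7], split $D$ into groups $D_g$ of at most $s$ objects. For an even integer $k$, define

$$F_g(z',z_0)=\sum_{o\in D_g}\big(\langle\hat o,z'\rangle+z_0\big)^k . \tag{3}$$

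Suppose $g$ maximizes $F_g(\hat q,z_0)$. Then $F_g$ is at least the largest single term over all of $D$, and it has at most $s$ terms. Hence

$$\max_{o\in D_g}|\langle\hat o,\hat q\rangle+z_0|\ \ge\ s^{-1/k}\max_{o\in D}|\langle\hat o,\hat q\rangle+z_0| . \tag{4}$$

The task is therefore to evaluate all the $F_g$ in much less than $s$ time each.

### 2.3 Precision Reduction

The next lemma shortens the inputs of a polynomial. It adapts the Chinese remaindering of Kedlaya and Umans [11], in the prime-power form of Bhargava et al. [6].

**Lemma 2.4.** *Let $f\in\mathbb Z[z_1,\dots,z_\nu]$ have degree at most $k$, at most $M$ monomials, and coefficients of absolute value below $2^w$. Let $b\ge1$ and $J\ge2$, let $p_1,\dots,p_J\le J^2$ be the first $J$ primes, and put*

$$t=\lfloor(kb+\log M+1)/J\rfloor .$$

*From $f$ one can derive $2w\binom{\nu+t}{t}$ integer polynomials. Each has degree at most $k$, at most $M$ monomials, and coefficients of absolute value at most $2^k$. For any integer point with $\|z\|_\infty\le2^b$, their values at $z\bmod p_1,\dots,z\bmod p_J$ determine $f(z)$. The recovery takes time polynomial in $k,b,w,J,\log\nu$ and $\log M$ per value used.*

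*Proof.* Split the coefficients by sign and by binary digit. This writes $f$ as a combination of $2w$ polynomials with coefficients in $\{0,1\}$. Let $g$ be one of them, so that $|g(z)|\le M2^{kb}$. Consider its Taylor expansion

$$g(z)=\sum_\alpha g^{[\alpha]}(\bar z)(z-\bar z)^\alpha .$$

The coefficients of $g^{[\alpha]}$ are products of binomial coefficients and are at most $2^k$. The derived polynomials are the $g^{[\alpha]}$ with $|\alpha|\le t$.

For $\bar z=z\bmod p$, all other terms are divisible by $p^{t+1}$. We thus obtain $g(z)$ modulo $(p_1\cdots p_J)^{t+1}\ge2^{J(t+1)}>2M2^{kb}$, which determines $g(z)$. □

## 3 THE GIPS SCHEME

### 3.1 Overview

Each $F_g$ can have far more than $s$ monomials, so evaluating the power sums one at a time is slower than a scan. GIPS rewrites them as multilinear forms in Boolean vectors of some length $N$. It then replaces each Boolean vector by digests of $O(\log N)$ integers. The transformed polynomials have so few variables that Lemma 2.4 allows them to be tabulated.

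A single digest loses most of the query. GIPS therefore uses a different digest at every point of a grid, and it decodes a whole batch of forms together.

### 3.2 Grid Transformation

#### 3.2.1 The grid

Given $N\ge2$, set

$$j=8\lceil\log N\rceil,\qquad r=400j,\qquad m=3r,\qquad V=800j .$$

Take $V$ variables $y_v$, arranged in $2j$ *blocks* of 400 variables each. The blocks are labelled by $[j]\times\{0,1\}$.

Choose words $\pi^1,\dots,\pi^N\in\{0,1\}^j$ at pairwise Hamming distance at least $j/4$. A greedy choice succeeds, because a ball of radius $j/4$ holds at most an $e^{-j/8}\le 1/N$ fraction of the cube. Let $S_i$ be the union of the blocks $(l,\pi^i_l)$ for $l\in[j]$, so that $|S_i|=r$.

The *grid* is $U=[m]^V$. For $i\in[N]$, $\alpha\in[m]$ and $h\in U$, define

$$T_{i,\alpha}(y)=\prod_{v\in S_i}(y_v-\alpha),\qquad L_h(y)=\prod_{v=1}^V\ \prod_{\alpha\in[m]\setminus\{h_v\}}\frac{y_v-\alpha}{h_v-\alpha}.$$

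The $L_h$ form the Lagrange basis of the grid. With $\omega=((m-1)!)^V$, each $\omega L_h$ has integer coefficients.

Let $\sigma\in\{0,\dots,m-1\}^V$ be an exponent vector. A block is *low* in $\sigma$ if all 400 of its exponents are below $23m/24$. We call $\sigma$ *good* if fewer than $j/8$ blocks are low in it. Let $E$ be the set of good vectors.

#### 3.2.2 The transformation

Fix $h\in U$ and $i\in[N]$. At least $2r$ elements of $[m]$ differ from every $h_v$ with $v\in S_i$. Let $A=A(h,i)$ consist of the smallest $2r-1$ of them. Then

$$K_{h,i}=L_h\Big/\prod_{\alpha\in A}T_{i,\alpha}$$

is a polynomial. With new variables $Z=(Z_1,\dots,Z_m)$, put

$$\Phi_{h,i}(y;Z)=K_{h,i}(y)\sum_{\substack{B\subseteq A\\|B|\ge r}}\ \prod_{\alpha\in B}Z_\alpha\prod_{\alpha\in A\setminus B}\big(T_{i,\alpha}(y)-Z_\alpha\big). \tag{5}$$

For $\sigma\in E$, $u\in U$ and $x\in\{0,1\}^N$, the data transformation, the query transformation and the decoder are

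$$P_{\sigma,i,u}(Z)=\omega\sum_{h\in U}h^\sigma\,\Phi_{h,i}(u;Z), \tag{6}$$

$$Q_u(x)=\Big(\sum_{i=1}^Nx_iT_{i,\alpha}(u)\Big)_{\alpha\in[m]}, \tag{7}$$

$$\Delta_{\sigma,u}=\omega^{-1}\cdot\big(\text{coefficient of }y^\sigma\text{ in }L_u(y)\big). \tag{8}$$

Here $h^\sigma=\prod_vh_v^{\sigma_v}$. Each $P_{\sigma,i,u}$ is multilinear in $Z$, with integer coefficients of $j^{O(1)}$ bits. The entries of $Q_u(x)$ have absolute value at most $2^{b_1}$, where $b_1=\lceil\log(Nm^r)\rceil=O(j\log j)$.

*Example 3.1.* The sum in (5) is a homogenized majority polynomial. The majority of three inputs is $z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3$. Substitute $z_\alpha=x+\delta_\alpha$ with $x\in\{0,1\}$. The result is $x$ plus terms containing at least two of the $\delta_\alpha$. In (5), every error term contains at least $r$ such factors, and each factor lowers the degree in many blocks.

### 3.3 Pre-processing Phase

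The scheme has constants $0<\gamma\le1/2$ and $\rho_0>1$, and an accuracy parameter $\rho$ with $\rho_0\le\rho\le C$. A constant $a_0\in(0,1/4]$ will be fixed in Theorem 4.3. Let $k$ be the largest even integer not exceeding $a_0\log n/\Lambda$, and set

$$s=\lfloor\rho^k\rfloor,\qquad \nu=d+1,\qquad\eta=\min\{1,\tfrac12\ln\rho_0\},\qquad\chi=\Big\lceil\frac{2^{10}\nu}{\eta k}\Big\rceil,\qquad N=\chi^4 .$$

**Algorithm 1: Indexing of GIPS**

1. *Form the power sums.* Round the data by Lemma 2.3. Split $D$ into $n'=\lceil n/s\rceil$ groups and list the polynomials (3). They have $\nu$ variables and will be evaluated at points with $\|z\|_\infty\le n^7$.

2. *Shorten the inputs.* Start with $b=\lceil7\log n\rceil$. While $b>\chi$, apply Lemma 2.4 to every listed polynomial, with $J=b^6$ and $M=\binom{\nu+k}k$. Replace the list by the derived polynomials, and replace $b$ by $\lceil12\log b\rceil$.

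3. *Split into $k$-linear forms.* Write each $z_i+2^b$ with $b+2$ bits, and add one bit that always equals $1$. Every listed polynomial becomes a homogeneous form of degree $k$ in at most $\nu(\chi+2)+1\le\chi^2k$ bits.

   Distribute these bits over $\lceil k/\chi^2\rceil$ *segments* of length $N$, padding with zeros. Order the factors of each monomial by segment, and call the resulting sequence of $k$ segments its *type*. The monomials of one type make up a form
   $$\sum_{\mathbf i\in[N]^k}F_{\mathbf i}\,x^1_{i_1}\cdots x^k_{i_k},$$
   where $x^1,\dots,x^k\in\{0,1\}^N$ are the segments named by that type.

4. *Transform.* Divide the forms of each type into batches of $|E|^k$, padding the last batch with zero forms. Index the forms of a batch by $\boldsymbol\sigma\in E^k$. For each $\mathbf u\in U^k$, compute
   $$f_{\mathbf u}(Z^1,\dots,Z^k)=\sum_{\boldsymbol\sigma,\mathbf i}F_{\boldsymbol\sigma,\mathbf i}\prod_{\ell=1}^kP_{\sigma_\ell,i_\ell,u_\ell}(Z^\ell).$$
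   This polynomial is multilinear in $km$ variables.

5. *Tabulate.* Apply Lemma 2.4 to each $f_{\mathbf u}$, with degree bound $km$, $M=2^{km}$, $b=b_1$ and $J=J_1:=b_1\lceil7m/\eta\rceil^2$. Store the values of all derived polynomials on $\{0,\dots,J_1^2-1\}^{km}$.

### 3.4 Query Phase

#### 3.4.1 Evaluating the power sums

Given $z$, we generate the reduced points required by the rounds of Step 2, and we form the segments of each final point. For each final point, type and batch, the tables give

$$f_{\mathbf u}\big(Q_{u_1}(x^1),\dots,Q_{u_k}(x^k)\big)\qquad\text{for all }\mathbf u\in U^k .$$

We multiply this vector by the Kronecker power $\Delta^{\otimes k}$. We then add the results over the types and reverse Step 2 using Lemma 2.4. Section 4.1 shows that the outcome is exactly $(F_g(z))_g$.

The procedure Probe($z_0$) evaluates all $F_g(\hat q,z_0)$ and selects a group with the largest value. It scans that group and returns an object maximizing $|\langle\hat o,\hat q\rangle+z_0|$.

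#### 3.4.2 $c$-AMIP search

**Algorithm 2: Search of GIPS** (with error parameter $\varepsilon$)

1. Compute $\hat q$ and $\lambda$.
2. Let $o_1=\text{Probe}(0)$ and $\tau=|\langle\hat o_1,\hat q\rangle|$. For unsigned search, return $o_1$.
3. Let $o_2=\text{Probe}(2\tau)$. For additive error, return $o_2$.
4. If $(1-c)\langle o_2,q\rangle\ge2\varepsilon\lambda\tau$, return $o_2$. Otherwise scan $D$ and return an exact MIP object.

Since $2\tau\le2dn^6\le n^7$, both probes stay within the range allowed in Algorithm 1.

## 4 THEORETICAL ANALYSIS

Throughout this section, $n$ is sufficiently large in terms of the fixed constants, and

$$16\log n\le d\le n^{a/(\log\log n)^2}, \tag{9}$$

where $a\in(0,1]$ is a constant. Since $\Lambda\le a\log n/\log\log n$, we have

$$k\ \ge\ \frac{a_0\log n}{2\Lambda}\ \ge\ \frac{a_0}{2a}\log\log n . \tag{10}$$

### 4.1 Quality Guarantee

We begin by showing that the grid transformation is exact and that almost all exponent vectors are good.

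**Lemma 4.1.** *We have $|E|\ge(1-1/N)|U|$. For all $x\in\{0,1\}^N$, $i\in[N]$ and $\sigma,\sigma'\in E$,*

$$\sum_{u\in U}\Delta_{\sigma',u}\,P_{\sigma,i,u}(Q_u(x))=\begin{cases}x_i&\text{if }\sigma'=\sigma,\\0&\text{otherwise.}\end{cases} \tag{11}$$

*Proof.* In a uniformly random exponent vector, the blocks are low independently, each with probability $(23/24)^{400}$. Since $(23/24)^{50}<1/8$, the fraction of vectors that are not good is at most

$$\binom{2j}{j/8}(23/24)^{50j}\le4^j8^{-j}\le1/N .$$

This proves the first claim. We prove (11) in three steps.

*First, we identify the error terms.* Regard (7) as a polynomial in $y$, and write

$$Q_y(x)_\alpha=x_iT_{i,\alpha}+Y_\alpha,\qquad Y_\alpha=\sum_{i'\ne i}x_{i'}T_{i',\alpha}.$$

Fix $h$ and substitute this into (5).

If $x_i=0$, each summand has at least $r$ factors $Z_\alpha=Y_\alpha$.

If $x_i=1$, note that the sum over *all* $B\subseteq A$ equals $\prod_{\alpha\in A}T_{i,\alpha}$. So $\Phi_{h,i}$ equals $L_h$ minus $K_{h,i}$ times the summands with $|B|\le r-1$. Each of these has at least $r$ factors $T_{i,\alpha}-Z_\alpha=-Y_\alpha$.

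In both cases, $\Phi_{h,i}(y;Q_y(x))-x_iL_h(y)$ is a linear combination of products

$$K_{h,i}\prod_{\alpha\in A}T_{i_\alpha,\alpha},\qquad\text{where }i_\alpha\ne i\text{ for at least }r\text{ indices }\alpha. \tag{12}$$

*Second, we bound their degrees.* Fix a product (12). For $l\in[j]$, let $n_l$ be the number of $\alpha\in A$ with $\pi^{i_\alpha}_l\ne\pi^i_l$. In each variable of block $(l,\pi^i_l)$, the product has degree

$$\big(m-1-|A|\big)+\big(|A|-n_l\big)=m-1-n_l .$$

Select exactly $r$ indices with $i_\alpha\ne i$, and let $n_l'\le n_l$ count only these. Then $n'_l\le r$, and the distance of the code gives $\sum_ln'_l\ge rj/4$. Hence at least $j/8$ positions have $n'_l\ge r/8$, since otherwise the sum would be less than $rj/8+rj/8$. In the corresponding blocks, every variable has degree below $m-r/8=23m/24$.

*Finally, we interpolate.* The interpolant of a polynomial on $U$ is its remainder modulo the polynomials $\prod_{\alpha\in[m]}(y_v-\alpha)$, one for each $v$. The product (12) is a product of univariate polynomials, so the reduction acts on each variable separately. It leaves the blocks found above unchanged. The interpolant of (12) therefore contains no monomial with a good exponent vector.

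By (6) and (8), the left side of (11) is the coefficient of $y^{\sigma'}$ in the interpolant of

$$\sum_{h\in U} h^\sigma\,\Phi_{h,i}(y;Q_y(x)).$$

The terms (12) contribute nothing to this coefficient. What remains is $x_i\sum_hh^\sigma L_h(y)=x_iy^\sigma$, which proves (11). □

Applying (11) in each of the $k$ factors gives

$$\sum_{\mathbf u\in U^k}\Big(\prod_{\ell=1}^k\Delta_{\sigma_\ell,u_\ell}\Big)f_{\mathbf u}\big(Q_{u_1}(x^1),\dots,Q_{u_k}(x^k)\big)=\sum_{\mathbf i}F_{\boldsymbol\sigma,\mathbf i}\,x^1_{i_1}\cdots x^k_{i_k}.$$

Together with Lemma 2.4, this shows that the procedure of Section 3.4.1 computes every $F_g(z)$ exactly. In particular, Probe satisfies (4), with $s^{-1/k}\ge1/\rho$.

**Theorem 4.2.** *The following hold for every database and every query.*

1. *$|\langle o_1,q\rangle|\ge(1/\rho-2/n)\mu$.*
2. *If $\varepsilon\in(0,1]$ is fixed and $\rho=1+\varepsilon/4$, then $\langle o_2,q\rangle\ge\varphi-\varepsilon\mu$.*
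3. *If moreover $\varepsilon=(1-c)/(6\kappa)$, then Algorithm 2 returns a $c$-AMIP object whenever one exists. It does not scan $D$ if the skew is at most $\kappa$.*

*Proof.* Let $\hat\mu=\max_o|\langle\hat o,\hat q\rangle|$ and $\hat\varphi=\max_o\langle\hat o,\hat q\rangle$. By (4) and (2),

$$\hat\mu/\rho\le\tau\le\hat\mu,\qquad|\lambda\hat\mu-\mu|\le\mu/n .$$

Part 1 follows from these bounds and (2).

For part 2, we have $\rho\le5/4$, so $2\tau\ge\hat\mu$. All shifted values $\langle\hat o,\hat q\rangle+2\tau$ are therefore nonnegative, and (4) gives

$$\langle\hat o_2,\hat q\rangle\ge\hat\varphi-(1-1/\rho)(\hat\varphi+2\tau)\ge\hat\varphi-\tfrac34\varepsilon\hat\mu .$$

By (2), $\varphi-\langle o_2,q\rangle\le\big(\tfrac34\varepsilon(1+1/n)+2/n\big)\mu\le\varepsilon\mu$.

For part 3, the bounds on $\tau$ give $\mu\le2\lambda\tau\le3\mu$. Suppose the test in Step 4 succeeds. Then $\langle o_2,q\rangle\ge0$, and

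$$\varphi\le\langle o_2,q\rangle+\varepsilon\mu\le(2-c)\langle o_2,q\rangle .$$

Since $c(2-c)\le1$, the object $o_2$ is a $c$-AMIP object. If the test fails, the answer is exact.

Finally, suppose $\mu\le\kappa\varphi$. Then $\langle o_2,q\rangle\ge(1-\varepsilon\kappa)\varphi\ge\varphi/2$, while $2\varepsilon\lambda\tau\le3\varepsilon\kappa\varphi=(1-c)\varphi/2$. So the test succeeds. □

### 4.2 Space and Query Time Complexities

**Theorem 4.3.** *Fix $0<\gamma\le1/2$ and $\rho_0>1$. There are constants $a_0,a>0$ such that, under (9) and for $\rho_0\le\rho\le C$, Algorithm 1 takes $O(n^{1+\gamma})$ time and space. Steps 1–3 of Algorithm 2 take $O(n^{1-a\log\rho/\Lambda})$ time.*

*Proof.* We write $W$ for quantities of the form $2^{O(k\log\chi\log\log\chi)}$. We write $\Gamma$ for quantities of the form $(\log n)^{O(1+R)}$, where $R$ is the number of rounds in Step 2 of Algorithm 1. The hidden exponents depend only on $\eta$. We have $k\le\log n$ and $j=O(\log\chi)=O(\log n)$, so every integer that occurs has $\log^{O(1)}n$ bits.

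*Step 2.* In a round we have $b>\chi\ge2^{10}$ and $\nu\le bk$. By (1), $\log M\le kb$, so Lemma 2.4 has $t\le3k/b^5$. Again by (1), the round multiplies the number of polynomials by at most $\exp(4k/b^2)\log^{O(1)}n$. It multiplies the number of evaluation points by $b^6=\log^{O(1)}n$.

Each round at least halves $b$. Hence $R=O(\log\log n)$, and the exponents $4k/b^2$ add up to at most $k/\chi$. We end with at most $n'e^{k/\chi}\Gamma$ polynomials and $\Gamma$ points.

*Step 3.* A type is a nondecreasing sequence of $k$ segments. By (1), the number of types is at most

$$\binom{k+\lceil k/\chi^2\rceil-1}{k}\le e^{2k/\chi}.$$

*Step 4.* We have $|U|^k=m^{Vk}=W$. By Lemma 4.1, $(|U|/|E|)^k\le e^{2k/N}$. For one type, the number of pairs consisting of a batch and a point $\mathbf u$ is thus at most $n'e^{k/\chi+2k/N}\Gamma+W$.

*Step 5.* Here Lemma 2.4 has $t\le3kmb_1/J_1$. By (1),

$$\binom{km+t}{t}\le\exp\big(2km\sqrt{3b_1/J_1}\big)\le e^{\eta k/2}.$$

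One evaluation of $f_{\mathbf u}$ therefore takes $e^{\eta k/2}\log^{O(1)}n$ time. Since $J_1=(\log\chi)^{O(1)}$, each table has $J_1^{2km}=W$ entries.

*Pre-processing time.* The polynomials of Steps 1 and 2 have at most $\binom{\nu+k}k\le\chi^k$ monomials. In Step 3, each monomial expands into at most $(\chi+3)^k$ terms. The quantities $N^k$, $|U|^k$ and $2^{km}$ are all at most $W$. So the code, the transformation, the polynomials and the tables can all be computed directly from their definitions. The total time and space are $nW\Gamma+O(nd^2)$.

*Query time.* Computing the reduced points, the segments and the digests takes $W\Gamma$ time.

Up to a scalar, $\Delta^{\otimes k}$ consists of rows of the $(Vk)$-fold Kronecker power of an inverse $m\times m$ Vandermonde matrix. Applying one factor at a time costs $O(Vkm)$ operations per entry, with denominators cleared throughout. Reversing Step 2 costs $\log^{O(1)}n$ per value.

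Since $\chi\ge2^{10}/\eta$, we have $3/\chi+2/N+\eta/2\le\eta$. All power sums are therefore evaluated in time

$$(n'e^{\eta k}+W)\,\Gamma . \tag{13}$$

*Choice of constants.* By (10) and $\Lambda\le C$, we have $\chi=O(C^2/a_0)$. It follows that $\log\chi\,\log\log\chi=O(\Lambda\log^2(2/a_0))$, and hence

$$\log W=O\big(a_0\log^2(2/a_0)\big)\log n .$$

Fix $a_0\le1/4$ so small that $W\le n^{\gamma/2}$. Both $d$ and $\Gamma$ are $n^{o(1)}$, so the pre-processing bound follows.

Next we show that $\Gamma\le\rho_0^{k/4}$ if $a$ is small enough. There are two cases.

- If $d\ge\log^3n$, then $\chi\ge\log^2n$ and $R=0$. So $\Gamma=\log^{O(1)}n$, and (10) gives the claim for small $a$.
- If $d<\log^3n$, then $k=\Omega(\log n/(\log\log n)^2)$, whereas $\log\Gamma=O((\log\log n)^2)$.

Now $s\le\rho^k\le C^k\le n^{1/4}$, so $n'\le4n\rho^{-k}$. Also $e^{\eta k}\le\rho^{k/2}$. Thus (13) is $O(n\rho^{-k/4})+n^{1/4+o(1)}$. Rounding the query and scanning a group take $n^{1/4+o(1)}$ further time. The term $n\rho^{-k/4}\ge n^{15/16}$ dominates, and by (10) it is at most $n^{1-a_0\log\rho/(8\Lambda)}$. Requiring also $a\le a_0/8$ completes the proof. □

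**Corollary 4.4.** *Fix $0<\gamma\le1/2$. In each case below there is a constant $a>0$, depending only on $\gamma$ and the fixed parameters, with the following property. For large $n$ and $d$ satisfying (9), any $n$ vectors in $\mathbb R^d$ have a deterministic index, built in $O(n^{1+\gamma})$ time and space, with the stated guarantee.*

1. *For fixed $c\in(0,1)$ and $\kappa\ge1$, it returns a $c$-AMIP object whenever one exists. The query time is $O(n^{1-a/\Lambda})$ if the skew is at most $\kappa$, and $O(nd)$ otherwise.*
2. *For fixed $\varepsilon\in(0,1]$, it returns an object with $\langle o,q\rangle\ge\varphi-\varepsilon\mu$ in time $O(n^{1-a/\Lambda})$, for every query.*
3. *For fixed $c_1<1$ and any chosen $c\in[1/C,c_1]$, it solves unsigned $c$-AMIP search in time $O(n^{1-a\log(1/c)/\Lambda})$, for every query.*

*Proof.* For parts 1 and 2, take $\rho=\rho_0=1+\varepsilon/4$, with $\varepsilon=(1-c)/(6\kappa)$ in part 1. For part 3, take $\rho=c^{-1/2}$ and $\rho_0=c_1^{-1/2}$, and note that $\sqrt c-2/n\ge c$ for large $n$. Apply Theorems 4.2 and 4.3, decreasing $a$ as needed. □

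The bound $O(n^{1-a/\Lambda})$ is polynomially sublinear for $d=O(\log n)$. For every polylogarithmic dimension it is $n/2^{\Omega(\log n/(\log\log n\,\log\log\log n))}$ or better. Throughout (9) it is $O(n/\log n)$, with no factor of $d$.

Two features of the corollary are unavoidable for word-RAM indexes with truly subquadratic pre-processing, if the Orthogonal Vectors conjecture holds. None of our proofs uses that conjecture.

First, the saving in the exponent must vanish as $C\to\inf$, even at skew $1$. Chen [7, Theorem 1.5] rules out truly subquadratic offline algorithms for 0/1 vectors at any constant ratio when $\omega(\log n)<d<n^{o(1)}$.

Second, the skew condition cannot be removed from part 1. For integer vectors and an integer $\theta$, append the coordinate $1$ to the data and $1/2-\theta$ to the query. The sign of a $c$-AMIP answer then decides whether $\varphi\ge\theta$. Binary search would solve exact integer MIP, which is hard already in dimension $2^{O(\log^*n)}$ [7, Theorem 1.14].

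## 5 RELATED WORKS

*Hashing and geometric methods.* L2-ALSH [14], Simple-LSH [13], H2-ALSH [10] and norm-ranging LSH [18] reduce MIP search to a proximity problem. Their bounds are better than ours when the best object makes a small angle with the query. Barvinok's coresets [4] handle unsigned search at a constant ratio with $2^{O(d)}$ objects, which helps only when $d$ is at most a certain multiple of $\log n$. The sketch of Ahle et al. [1] has ratio $n^{-1/p}$ and query time $\tilde O(dn^{1-2/p})$.

For 0/1 vectors, set-similarity filters [8] exploit the absence of cancellation and can be faster than GIPS. We claim no improvement in that case. Indexes for the related online Orthogonal Vectors problem are surveyed and improved in [9].

*The polynomial method.* The closest earlier work is that of Chen [7], from which we take the grouped power sums. Amplifying correlations by tensor powers goes back to Valiant [16]. Larsen and Williams [12] brought the polynomial method to online Boolean problems, with amortized savings of $2^{\Omega(\sqrt{\log n})}$. Alman and Vassilevska Williams [2] recently gave an algebraic data structure for the entries of a thin matrix product. There, both factors are known during pre-processing, whereas our query vector is not.

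*Sources of the technique.* The tables of Step 5 follow [6, 11]. The majority polynomial in (5) is a multilinear version of the modulus-amplifying polynomials of Toda, Yao, and Beigel and Tarui [5]. Using two evaluation points to halve a degree is familiar from two-server private information retrieval [17]. Confining unwanted terms to a small space is the principle behind zigzag codes [15], and a recent network coding construction [19] likewise exploits low-rank errors. The grid transformation was influenced by these ideas, but it uses none of their results.

## 6 CONCLUSIONS

We have given a deterministic index for approximate MIP search on arbitrary real vectors, with $O(n^{1+\gamma})$ space and pre-processing time. Its worst-case query time is sublinear up to dimension $n^{\Omega(1/(\log\log n)^2)}$. This holds for all queries in the unsigned and additive problems, and for queries of bounded skew in the signed problem.

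Three gaps remain. The index is superlinear in size. The saving in the exponent is smaller than the offline one by a factor $\log\log C$, which comes from the side length $m$ of the grid and from the tables of Step 5. Finally, the constants are far too large for an implementation, so we report no experiments.
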